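# A limit theory for the Pareto maxima of log-concave random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the components of a random vector are asymptotically independent, the limit law of the componentwise sample maximum carries no information on their dependence. We study instead the Pareto maxima, the observations that no other observation exceeds in every component. For an arbitrary log-concave density in dimension $d\ge2$, we prove that their number is asymptotically normal if and only if the vector has weak joint tail dependence. This rests on a bound that is uniform over all log-concave densities. For a sample of Poisson size, once the mean number $m$ of maxima exceeds a constant, the variance is of order $m$ and the Wasserstein distance from normality is of order $m^{-1/2}$, with constants depending on $d$ alone. If in addition the joint tail is of Weibull type, we find the limit of $m/(\log n)^{d-1}$, where $n$ is the mean sample size. For associated vectors it is an explicit integral involving the angular dependence function of Wadsworth and Tawn. Whenever this limit is positive, as it is for every non-singular normal distribution, the ratio of variance to mean tends to the same constant as under independence.

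## 1. Introduction

Classical multivariate extreme value theory starts from the componentwise maximum, which is informative when the components can be large together. Let $Y$ be a random $d$-vector, $d\ge2$, with continuous marginal distribution functions $F_i$ and joint survivor function $\bar F$. Put

$$\chi(u)=\mathsf P\{F_i(Y_i)>1-u,\ i=1,\dots,d\}/u. \tag{1.1}$$

Following Wadsworth and Tawn [23], we say that $Y$ has *weak joint tail dependence* if $\chi(u)\to0$ as $u\to0$, and *strong joint tail dependence* if the limit is positive. For $d=2$ these are asymptotic independence and asymptotic dependence.

Under asymptotic independence the componentwise maxima become independent, however strong the dependence at finite levels. Ledford and Tawn [14] described this residual dependence by the rate of decay of (1.1). Wadsworth and Tawn [23] extended the description to all directions. In exponential margins, $X_i=-\log\{1-F_i(Y_i)\}$, their assumption yields a homogeneous function

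$$\kappa(x)=-\lim_{t\to\infty}t^{-1}\log\mathsf P(X>tx), \tag{1.2}$$

whose restriction $\lambda$ to the unit simplex is the *angular dependence function*. Under smoothness conditions they showed that joint excesses over $t\omega$ converge to independent exponential variables with rates $\partial_i\kappa(\omega)$.

The function $\lambda$ resembles Pickands' dependence function in many respects. However, Pickands' function determines a limit law for the top of a sample, whilst (1.2) concerns only decay rates. Limit sets of sample clouds (Nolde and Wadsworth [16]) link $\lambda$ to the first-order shape of the sample, but not to its fluctuations.

In this paper we obtain a limit law by changing the notion of maximum. An observation is a *Pareto maximum* if no other observation exceeds it in every component. These observations mark the boundary beyond which the empirical joint survivor function vanishes. Their number $K_n$, in a sample of size $n$, is a rank statistic, so its law depends only on the copula.

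The study of $K_n$ goes back to Barndorff-Nielsen and Sobel [6]. For independent components, $\mathsf EK_n\sim(\log n)^{d-1}/(d-1)!$. In that case the variance was found by Bai *et al.* [1], and asymptotic normality was proved by Baryshnikov [7] and Bai *et al.* [2]. Bhattacharjee and Molchanov [8] obtained the optimal rate for Poisson samples. Central limit theorems are also known for various planar regions (Bai *et al.* [3], Barbour and Xia [5]), and for compact regions with a smooth sloping boundary (Lachièze-Rey *et al.* [12]). For correlated normal vectors, records were studied by Gnedin [11], and the relation $\mathsf EK_n\sim a_\Sigma(\log n)^{d-1}$ appears in Cristi *et al.* [10]. We know of no limit law for general normal vectors, nor of one that applies across extremal dependence classes.

We assume that $Y$ has a log-concave density. The class includes normal vectors, models built from convex gauge functions, and uniform distributions on convex bodies. It contains both dependence classes. There are three main results.

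* Theorem 1 is a normal approximation whose constants depend only on $d$. For Poisson samples its rate is optimal.
* Theorem 2 shows that $K_n$ is asymptotically normal exactly when $Y$ has weak joint tail dependence.
* Theorem 3 gives the mean and variance to order $(\log n)^{d-1}$ for Weibull-type tails.

If $Y$ has Weibull-type tails and is also associated, the last result gives

$$\frac{\mathsf EK_n}{(\log n)^{d-1}}\to\gamma(\lambda):=\int\frac{\prod_{i=1}^d\partial_i\kappa(\omega)}{\lambda(\omega)^d}\,\mathrm d\omega_1\cdots\mathrm d\omega_{d-1}, \tag{1.3}$$

the integral being over the unit simplex.

The first two results use no limit model for the tail. We work instead at the scales set by the conditional law of $Y$ above each point. Pardon [17] obtained a similarly uniform theorem for convex hulls of uniform points in planar convex sets, and our covering argument is in the spirit of the cap coverings of Bárány and Larman [4].

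Section 2 develops the geometry, and Section 3 proves the normal approximation. Section 4 makes the connections with joint tail dependence and the angular dependence function, and gives examples. Section 5 is a discussion.

## 2. Characterization of the joint tail

### 2.1. Log-concavity assumption

Throughout, $Y$ has a log-concave Lebesgue density. Inequalities between vectors are componentwise, and $Q(y)=\{x:x>y\}$. Points $y,z$ are *comparable*, written $y\leftrightarrow z$, if $y<z$ or $z<y$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

Let $f$ be $n$ times the density of $Y$. Let $\Xi$ be a Poisson process with intensity $\Lambda(\mathrm dy)=f(y)\,\mathrm dy$, and let $K$ be its number of Pareto maxima. Put

$$S(y)=\Lambda\{Q(y)\}=n\bar F(y),\qquad \mu(\mathrm dy)=e^{-S(y)}\Lambda(\mathrm dy).$$

By the Mecke formula (Last and Penrose [13], Chapter 4), $m=m_n:=\mathsf EK=\mu(\mathbb R^d)$. Write $\sigma^2=\sigma_n^2=\operatorname{Var}K$.

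The function $f$ is bounded. The interior $U$ of its support carries $\Lambda$, and on $U$ the function $f$ is continuous and $S>0$. When $S(y)>0$, let $\mathsf P_y$ be the law of $Y$ given $Y>y$. Let $a_i(y)$ and $w_i(y)$ be the mean and standard deviation of $Y_i$ under $\mathsf P_y$.

By Prékopa's theorem, $S$ and the margins of $\mathsf P_y$ are log-concave. We use three facts about a real log-concave variable $Z$ with mean $a$ and standard deviation $w$ (Lovász and Vempala [15], Section 5):

$$\text{the density of }Z\text{ is at most }1/w,\qquad \mathsf P(|Z-a|>uw)\le e^{1-u},\qquad \mathsf P(Z\ge a)\ge1/e. \tag{2.1}$$

### 2.2. Consequences of the assumption

**The mass below a point**

**Property 1.** *Let $z\le x$, $s\ge0$ and $0<S(z)\le e^sS(x)$. Then for each $i$,*

$$w_i(z)\le6e^sw_i(x),\qquad w_i(x)+|a_i(x)-a_i(z)|\le C(1+s)w_i(z). \tag{2.2}$$

*Moreover, whenever $S(z)>0$ and $u\ge0$,*

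$$S(z-u)\le S(z)\exp\Big\{\sum_iu_i/w_i(z)\Big\}. \tag{2.3}$$

*Proof.* We have $\mathsf P_x\le e^s\mathsf P_z$. By Chebyshev's inequality and (2.1),

$$3/4\le\mathsf P_x\{|Y_i-a_i(x)|\le2w_i(x)\}\le4e^sw_i(x)/w_i(z).$$

Also $\mathsf P_x\{|Y_i-a_i(z)|>vw_i(z)\}\le\min(1,e^{s+1-v})$, so $\mathsf E_x\{Y_i-a_i(z)\}^2\le C(1+s)^2w_i(z)^2$. This proves (2.2).

The density bound gives $S(z+\varepsilon u)\ge S(z)\{1-\varepsilon\sum_iu_i/w_i(z)\}$. By concavity,

$$\log S(z-u)-\log S(z)\le\varepsilon^{-1}\{\log S(z)-\log S(z+\varepsilon u)\},$$

and (2.3) follows as $\varepsilon\downarrow0$. ∎

The next property limits the number of maxima that one observation can eliminate.

**Property 2.** *If $p\ge S(x)>0$, then*

$$\Lambda\{z\le x:S(z)\le p\}\le Cp\,[1+\log\{p/S(x)\}]^{2d}.$$

*Proof.* Let $s=\log\{p/S(x)\}$. Assign to each $z$ in the set the *type* $h=(h_1,\dots,h_d)$, where $h_i$ is the integer power of 2 with $h_i\le w_i(z)<2h_i$. By (2.2), at most $C(1+s)^d$ types occur.

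Fix a type and tile $\mathbb R^d$ by the boxes

$$B_j=a(x)+\prod_i[j_ih_i,(j_i+1)h_i),\qquad j\in\mathbb Z^d.$$

Suppose $B_j$ contains a point $z$ of the set with this type, and put $z'=z-h$. Then $B_j\subset Q(z')$, and $S(z')\le e^dS(z)\le e^dp$ by (2.3). Applying (2.2) to the pairs $(z',z)$ and $(z,x)$ gives

$$w_i(z')\le Ch_i,\qquad|a_i(z')-a_i(x)|\le C(1+s)h_i.$$

The tail bound in (2.1), for $\mathsf P_{z'}$ and a coordinate maximizing $|j_i|$, yields

$$\Lambda(B_j)\le Cp\exp[-c\{|j|_\infty-C(1+s)\}_+].$$

These bounds sum over $j$ to at most $Cp(1+s)^d$. Summing over types completes the proof. ∎

**The mass above a point**

For $y\in U$, let $M(y)=\sup_{Q(y)}f$ and $r(y)=\log\{M(y)/f(y)\}\ge0$. Put $\beta=1/(2d+2)$.

**Property 3.** *For $y\in U$ and $\varepsilon>0$,*

(i) $\mathsf E_y[\{M(y)/f(Y)\}^{1/2}]\le2^d$;

(ii) $\mathsf P_y\{S(Y)<\varepsilon S(y)\}\le C\{1+r(y)\}\varepsilon^\beta$;

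(iii) $a_i(y)-y_i\le C\{1+r(y)\}w_i(y)$.

*Proof.* We omit the argument $y$ from $M,r,a_i,w_i$. For $x^*\in Q(y)$, integrate $\{f(x)f(x^*)\}^{1/2}\le f\{(x+x^*)/2\}$ over $x\in Q(y)$. The right side integrates to at most $2^dS(y)$. Taking the supremum over $x^*$ gives (i).

For $0<t\le1/2$ and $x\in Q(y)$, write $x^t=(1-t)x+ty$. Then $f(x^t)\ge f(x)^{1-t}f(y)^t\ge e^{-tr}f(x)$, and $(1-t)^{-d}\le e^{2dt}$. Thus, under $\mathsf P_y$, the law of $Y^t$ is at most $e^{t(r+2d)}\mathsf P_y$. For every Borel set $A$ it follows that

$$\mathsf P_y(Y\in A)\ge\mathsf P_y(Y^t\in A)-t(r+2d). \tag{2.4}$$

Log-concavity also gives

$$S(x^t)=t^d\int_{Q(y)}f\{(1-t)x+tx'\}\,\mathrm dx'\ge t^df(x)^{1-t}M^{t-1}S(y)\ge t^d\,\frac{f(x)}M\,S(y).$$

By (i), $f(Y)\ge tM$ with probability at least $1-2^dt^{1/2}$, and then $S(Y^t)\ge t^{d+1}S(y)$. Taking $t=\varepsilon^{1/(d+1)}$ in (2.4) proves (ii) for $\varepsilon\le2^{-d-1}$. For larger $\varepsilon$ it is trivial.

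For (iii), take $t=1/\{2(r+2d)\}$. By Chebyshev's inequality and (2.4), $Y_i$ lies within $3w_i$ of $a_i-t(a_i-y_i)$ with probability at least $8/9-1/2$. It lies within $3w_i$ of $a_i$ with probability at least $8/9$. The two events intersect, so $t(a_i-y_i)\le6w_i$. ∎

Although $r$ may be unbounded, it is bounded on average.

**Property 4.** *Let $G(p)=\Lambda(S\le p)$. For every $p>0$,*

$$\int_{S\le p}e^{r/2}\,\mathrm d\Lambda\le4^dG(p),\qquad G(2p)\le CG(p).$$

*Consequently, for each $\theta>0$,*

$$\int e^{r/2-\theta S}\,\mathrm d\Lambda\le C(d,\theta)\,m. \tag{2.5}$$

*Proof.* Property 3(i) and Jensen's inequality give $e^{r(y)/2}\le2^d\mathsf E_y[\{f(Y)/f(y)\}^{1/2}]$. The first integral is therefore at most

$$2^d\iint_{x>y,\ S(y)\le p}\{f(x)f(y)\}^{1/2}\frac{f(x)}{S(y)}\,\mathrm dx\,\mathrm dy.$$

Replace $y$ by $z=(x+y)/2$. Then $\{f(x)f(y)\}^{1/2}\le f(z)$, $S(z)\le S(y)$ and $x>z$. This gives the bound

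$$4^d\int_{S(z)\le p}\frac{f(z)}{S(z)}\int_{Q(z)}f(x)\,\mathrm dx\,\mathrm dz=4^dG(p).$$

By Markov's inequality there is $R=R(d)$ with $\Lambda(S\le2p,\ r>R)\le G(2p)/2$. Let $T=\{p<S\le2p,\ r\le R\}$ and $y\in T$. Any $x>y$ whose first coordinate exceeds the $\mathsf P_y$-median of $Y_1$ has $S(x)\le p$. By Property 3(ii), there is therefore $\varepsilon=\varepsilon(d)$ such that

$$\Lambda\{x>y:\varepsilon p\le S(x)\le p\}\ge p/4.$$

Integrate over $y\in T$, reverse the order of integration and apply Property 2. The result is $p\Lambda(T)/4\le CpG(p)$. Hence $G(2p)\le CG(p)+G(2p)/2$, which proves the second claim.

Finally, $G(p)\le Cp^CG(1)$ for $p\ge1$, and $G(1)\le em$. Writing $e^{-\theta S}=\int_S^\infty\theta e^{-\theta p}\,\mathrm dp$ gives (2.5). ∎

### 2.3. Connected configurations

Let $\Lambda'=e^{-S/7}\Lambda$ and $\Gamma(x)=\Lambda'\{z:z<x\}$. Integrating Property 2 against $e^{-p/7}\,\mathrm dp/7$ gives

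$$\Gamma(x)\le C[1+\log_+\{1/S(x)\}]^{2d}. \tag{2.6}$$

By Property 3(ii), each fixed moment of $\log\{S(y)/S(Y)\}$ under $\mathsf P_y$ is at most a constant times $1+r(y)$. Hence

$$\int_{Q(y)}\Gamma^j\,\mathrm d\Lambda\le C\{1+r(y)\}\{1+S(y)\},\qquad0\le j\le5. \tag{2.7}$$

Call $(y_1,\dots,y_j)$ *connected* if the graph joining its comparable pairs is connected.

**Proposition 1.** *For $1\le j\le7$, the connected $j$-tuples have $(\Lambda')^j$-measure at most $Cm$.*

*Proof.* Let $\delta(x)=\Lambda'\{z:z\leftrightarrow x\}$, so that $\delta\le\Gamma+S$. By Fubini's theorem, (2.7) and (2.5),

$$\int\Gamma^{j+1}\,\mathrm d\Lambda=\int\Lambda'(\mathrm dy)\int_{Q(y)}\Gamma^j\,\mathrm d\Lambda\le Cm,\qquad0\le j\le5.$$

Another use of (2.5) gives $\int\delta^j\,\mathrm d\Lambda'\le Cm$ for $0\le j\le6$. This covers single points and pairs.

For larger $j$ it suffices to fix a spanning tree, with vertex degrees $d_v$, and bound the measure of the tuples that are comparable along its edges. The largest value occurs for a star, as was shown for graphs by Sidorenko [22]; we include the short argument.

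Put $Z=\int\delta\,\mathrm d\Lambda'$. Draw the root from $\delta\Lambda'/Z$. Draw each child from $\Lambda'$, restricted to the points comparable with its parent and normalized. By symmetry, every vertex has law $\delta\Lambda'/Z$. The required measure equals $Z\,\mathsf E\prod_v\delta(y_v)^{d_v-1}$. Since $\sum_v(d_v-1)=j-2$, Hölder's inequality bounds it by $\int\delta^{j-1}\,\mathrm d\Lambda'$. ∎

## 3. Normal limits

Let $d_W$ denote the Wasserstein distance and $\mathcal N$ a standard normal variable. For a functional $F$ of $\Xi$, put $D_xF=F(\Xi\cup\{x\})-F(\Xi)$.

### 3.1. Normal approximation

We use the size-bias form of Stein's method (Ross [19], Theorem 3.20). If $K^*$ is defined on the same space as $K$ and has its size-biased law, then

$$d_W\Big(\frac{K-m}\sigma,\mathcal N\Big)\le\frac m{\sigma^2}\{\operatorname{Var}\mathsf E(K^*-K\mid K)\}^{1/2}+\frac m{\sigma^3}\mathsf E(K^*-K)^2. \tag{3.1}$$

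Our coupling is of Palm type; see Chen *et al.* [9] for the general method.

**Proposition 2.** *We have $\sigma^2\le Cm$, and the left side of (3.1) is at most $C(m^{1/2}/\sigma^2+m/\sigma^3)$.*

*Proof.* Let $\Xi^y=\{\Xi\setminus Q(y)\}\cup\{y\}$ and $\Delta_y=K(\Xi^y)-K(\Xi)$. The Mecke formula gives $\mathsf E\{Kg(K)\}=\int\mathsf Eg\{K(\Xi^y)\}\,\mu(\mathrm dy)$ for bounded $g$. We may therefore take $K^*=K(\Xi^y)$, with $y$ drawn from $\mu/m$ independently of $\Xi$.

Now $\Delta_y=1+\sum_{z\in\Xi}\phi(y,z)$, where

$$\phi(y,z)=I\{z\notin Q(y)\}\,I\{\Xi^y\cap Q(z)=\emptyset\}-I\{\Xi\cap Q(z)=\emptyset\}.$$

Let $V(y,z)$ be the indicator that $\Xi$ has no point in $Q(z)\setminus Q(y)$. Let $W(y,z)$ be the number of points of $\Xi$ in $Q(y)\cap Q(z)$. Both terms of $\phi$ vanish if $V=0$. They are equal if $W=0$ and $y,z$ are not comparable. Thus

$$|\phi(y,z)|\le V(y,z)\{I(y\leftrightarrow z)+W(y,z)\}. \tag{3.2}$$

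Since $\phi(y,z)$ depends on $\Xi$ only through $\Xi\cap Q(z)$,

$$|D_x\Delta_y|\le V(y,x)\{I(y\leftrightarrow x)+W(y,x)\}+2\sum_{z\in\Xi,\ z<x}V(y,z)\{I(y\leftrightarrow z)+I(y\leftrightarrow x)+W(y,z)\}.$$

Write each $W$ as a sum over points $u\in\Xi$. Every resulting term involves a connected configuration, consisting of $x$, $y$ and at most two points $z,u$ of $\Xi$. It carries a factor $V(y,z)$, where $z=x$ in the first group of terms. At each point of the configuration, $S$ is at most $\max\{S(y),S(z)\}$. Moreover,

$$e^{-S(y)}\,\mathsf EV(y,z)=e^{-\Lambda\{Q(y)\cup Q(z)\}}\le e^{-\max\{S(y),S(z)\}}. \tag{3.3}$$

Multiply two such terms with the same $x$, integrate against $\mu(\mathrm dy)\mu(\mathrm dy')\Lambda(\mathrm dx)$, and take expectations. Separate the cases according to which points of $\Xi$ coincide, and apply the multivariate Mecke formula. Adding points can only decrease $V$.

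We obtain boundedly many integrals over connected $j$-tuples, with $j\le7$. Apply (3.3) to whichever factor contains the point with the largest $S$. The weight of a tuple relative to $\Lambda^j$ is then at most $e^{-\max S}\le\prod e^{-S/7}$, so Proposition 1 applies. The same argument works for the product of two terms from (3.2) with the same $y$. Hence

$$\int\mathsf E\Big\{\int|D_x\Delta_y|\,\mu(\mathrm dy)\Big\}^2\Lambda(\mathrm dx)\le Cm,\qquad\int\mathsf E\Delta_y^2\,\mu(\mathrm dy)\le Cm. \tag{3.4}$$

Take $F=\int\Delta_y\,\mu(\mathrm dy)=m\,\mathsf E(K^*-K\mid\Xi)$. The Poincaré inequality $\operatorname{Var}F\le\mathsf E\int(D_xF)^2\Lambda(\mathrm dx)$ ([13], Theorem 18.7) gives $\operatorname{Var}F\le Cm$. Conditioning on $K$ rather than $\Xi$ can only reduce the variance, so (3.1) yields the stated bound. Finally,

$$\sigma^2=m\,\mathsf E(K^*-K)=\int\mathsf E\Delta_y\,\mu(\mathrm dy)\le Cm. \tag{3.5}$$

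∎

### 3.2. Order of the variance

A lower bound needs a different idea. If the distribution is nearly comonotone, a new maximum almost always replaces exactly one old maximum, and $K$ barely fluctuates. Log-concavity prevents this from happening in many separate places.

**Proposition 3.** *There is $m_0=m_0(d)$ such that $\sigma^2\ge cm$ whenever $m\ge m_0$.*

*Proof.* We begin with the reverse Poincaré argument of Schulte and Trapp [20]. Let $q_j$ be the variance of the $j$th chaos component of $K$. Then $\sigma^2=\sum q_j$, and

$$I_1:=\mathsf E\int(D_xK)^2\,\mathrm d\Lambda=\sum jq_j,\qquad I_2:=\mathsf E\iint(D_xD_{x'}K)^2\,\mathrm d\Lambda^2=\sum j(j-1)q_j.$$

By the Cauchy–Schwarz inequality, $\sigma^2\ge I_1^2/(I_1+I_2)$.

Let $J_x$ be the number of maxima of $\Xi$ below $x$, so that

$$D_xK=I\{\Xi\cap Q(x)=\emptyset\}-J_x.$$

Then $|D_xD_{x'}K|$ is at most the number of maxima below both points, plus the indicator that $x\leftrightarrow x'$ and the orthant above the lower one is empty. As in Proposition 2, the Mecke formula and Proposition 1 give $I_2\le Cm$. It remains to show that $I_1\ge cm$.

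By Property 3(ii) and (2.5),

$$\int_{S<\varepsilon}\mathsf EJ_x\,\Lambda(\mathrm dx)=\int S(y)\,\mathsf P_y\{S(Y)<\varepsilon\}\,\mu(\mathrm dy)\le C\varepsilon^\beta m.$$

Fix $\varepsilon=\varepsilon(d)$ so that this is at most $m/4$. Since $(D_xK)^2\ge D_xK$, we have $I_1\ge\mu(S<\varepsilon)-m/4$. This settles the case $\mu(S<\varepsilon)\ge m/2$.

Otherwise, (2.5) provides $A$ and $R$, depending only on $d$, such that

$$T=\{y\in U:\varepsilon\le S(y)\le A,\ r(y)\le R\}$$

has $\Lambda(T)\ge m/4$. Call $y'\in T$ a *neighbour* of $y\in T$ if $y'\le y$, or $y'\ge y$, or $|y_i'-y_i|<w_i(y)$ for all $i$. By Property 2 and (2.3), the neighbours of any $y$ have measure at most some $C_1=C_1(d)$. Let

$$T'=\big\{y\in T:\Lambda\{y'\in T:f(y')\ge f(y)\}>C_1\big\}.$$

Then $\Lambda(T\setminus T')\le C_1$, so $\Lambda(T')\ge m/8$ when $m\ge m_0:=8C_1$.

Fix $y\in T'$, and write $w=w(y)$ and $M=M(y)$. There is a non-neighbour $y'\in T$ with $f(y')\ge f(y)$. We use it to construct many incomparable pairs near $y$.

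Put $\rho=1/(4d)$. Choose $t\in(0,\rho]$ so that $u=t(y'-y)$ satisfies $\max_i|u_i|/w_i=\rho$. Let $j$ attain this maximum. As $y'$ is not a neighbour, some $l$ has $u_lu_j<0$.

By Property 3(i), (iii) and Markov's inequality, there is $L=L(d)\ge1$ such that

$$B=\{x:y<x\le y+Lw,\ f(x)\ge4^{-d-2}M\}$$

has $\mathsf P_y(B)\ge1/2$. Its volume is therefore at least $\varepsilon/(2M)$. With $\vartheta=\rho/(2L)$ and $x',x''\in B$, define

$$z=y+\vartheta(x'-y),\qquad z'=y+u+\vartheta(x''-y).$$

These are convex combinations of $y,y',x',x''$, so $f(z),f(z')\ge cM$.

The $j$th coordinate of $z'-z=u+\vartheta(x''-x')$ has the sign of $u_j$. For at least half of $B\times B$, by symmetry, the $l$th coordinate has the sign of $u_l$. We thus obtain a set of incomparable pairs $(z,z')$ with $\Lambda^2$-measure at least

$$(cM)^2\,\vartheta^{2d}\operatorname{vol}(B)^2/2\ge c.$$

All these points lie between $y-\rho w$ and $y+2\rho w$, so $S(z),S(z')\le eA$ by (2.3). The Mecke formula now gives $\mathsf EJ_x(J_x-1)\ge c$ for every $x>y+2\rho w$. By (2.1), such $x$ have $\Lambda$-measure at least $(1-2d\rho)S(y)\ge\varepsilon/2$.

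Integrating over $y\in T'$ with respect to $\Lambda'$, we find

$$\int\Gamma(x)\,\mathsf EJ_x(J_x-1)\,\Lambda(\mathrm dx)\ge cm.$$

By the Cauchy–Schwarz inequality,

$$(cm)^2\le\int\mathsf P(J_x\ge2)\,\Lambda(\mathrm dx)\ \int\Gamma(x)^2\,\mathsf EJ_x^4\,\Lambda(\mathrm dx).$$

The last integral involves connected configurations of at most seven points, with weight at most $\prod e^{-S/7}$. It is at most $Cm$ by Proposition 1. Since $J_x\ge2$ implies $|D_xK|\ge1$, we conclude that $I_1\ge cm$. ∎

### 3.3. A uniform central limit theorem

**Theorem 1.** *There are positive constants $m_0,c,C$, depending only on $d$, with the following property. For every log-concave density on $\mathbb R^d$ and every $n$ such that $m_n\ge m_0$,*

$$cm_n\le\sigma_n^2\le Cm_n,\qquad d_W\Big(\frac{K-m_n}{\sigma_n},\mathcal N\Big)\le\frac C{m_n^{1/2}}, \tag{3.6}$$

*and, for a sample of fixed size $n$,*

$$d_W\Big(\frac{K_n-m_n}{\sigma_n},\mathcal N\Big)\le C\Big\{\frac1{m_n^{1/2}}+\Big(\frac{m_n}n\Big)^{1/2}\Big\}. \tag{3.7}$$

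*For all $n$ we have $|\mathsf EK_n-m_n|\le Cm_n/n^{1/2}$, and for each fixed density $m_n/n\to0$.*

*Proof.* Propositions 2 and 3 give (3.6).

Realize $K$ as $K_\Pi$, where $\Pi$ is Poisson with mean $n$ and independent of an infinite sample. A new observation changes the count only by being maximal or by eliminating maxima. For $n\ge4$ and $n/2\le j\le2n$, (2.5) therefore gives

$$\mathsf E|K_{j+1}-K_j|\le\mathsf E\{1-\bar F(Y)\}^j+j\,\mathsf E[\bar F(Y)\{1-\bar F(Y)\}^{j-1}]\le\frac1n\int(1+2S)e^{-S/4}\,\mathrm d\Lambda\le\frac{Cm}n.$$

The event $\Pi\notin[n/2,2n]$ contributes at most $Ce^{-cn}$ to $\mathsf E|K_\Pi-K_n|$. Also $\mathsf E|\Pi-n|\le n^{1/2}$ and $m\ge1-e^{-n}$. Hence $\mathsf E|K-K_n|\le Cm/n^{1/2}$, and this is trivial for $n<4$. It proves (3.7) and the bound on the means.

Lastly, $m_n/n=\mathsf Ee^{-n\bar F(Y)}\to0$, because $\bar F(Y)>0$ almost surely. ∎

The rate in (3.6) cannot be improved. Since $K$ is integer valued, the distance is at least $c/\sigma_n$.

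## 4. Connections to existing theory for joint tails

### 4.1. Strong and weak joint tail dependence

Theorem 1 reduces asymptotic normality to divergence of the mean. This is decided by the diagonal quantity (1.1).

**Theorem 2.** *Let $Y$ have a log-concave density. The following are equivalent:*

(a) *$Y$ has weak joint tail dependence;*

(b) *$\mathsf EK_n\to\infty$;*

(c) *$K_n$ converges in distribution to $\mathcal N$ after some affine normalization.*

*When they hold, $(K_n-\mathsf EK_n)/\sigma_n$ converges to $\mathcal N$, and $\sigma_n^2\asymp\mathsf EK_n$. In all cases,*

$$\mathsf EK_n\le C\{1-\log\chi(1/n)\}^{2d},\qquad n\ge2. \tag{4.1}$$

*In particular, $\mathsf EK_n$ is bounded under strong joint tail dependence.*

*Proof.* Theorem 1 shows that $\mathsf EK_n\sim m_n$, and that (b) implies (c) with the stated normalization. If (b) fails, then along a subsequence $K_n$ has an atom of mass bounded away from zero, which excludes (c).

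Let $q_i$ satisfy $n\mathsf P(Y_i>q_i)=1$, so that $S(q)=\chi(1/n)$. Then $m\le d+\Gamma(q)$, and (2.6) gives (4.1). Thus (b) implies $\chi(1/n)\to0$. This implies (a), since $u\chi(u)$ is monotone.

It remains to prove that (a) implies (b). Fix $n\ge2$. The marginal survivor functions are log-concave, so after an increasing affine change of each coordinate we may assume that

$$\Lambda\{x:x_i>u\}\le e^{-u}\quad\text{for all }u\in\mathbb R, \tag{4.2}$$

with equality at $u=0$.

Each line parallel to $\mathbf 1=(1,\dots,1)$ meets $\mathcal L=\{S=1\}$ exactly once, by log-concavity, and the point of intersection depends continuously on the line. Hence $\mathcal L$ is connected. The functions $a_i$ are continuous on it.

Also $\mathcal L$ contains a point with $-a_i\le1$. To find one, take $y_i=-1$ and the other coordinates so negative that $S(y)>1$, and then move in the direction $\mathbf 1$.

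Suppose $y\in\mathcal L$ has $b=-a_i(y)\ge1$, and write $w=w_i(y)$. By (2.1),

$$\mathsf P_y\{Y_i>-b+w/(2e)\}\ge1/(2e).$$

Comparison with (4.2) gives $w\le2e\{b+\log(2e)\}\le15b$. Using (2.1) again,

$$\Lambda\{x:S(x)\le1,\ b\le-x_i\le61b\}\ge\mathsf P_y(b\le-Y_i\le61b)\ge e^{-1}-e^{-3}>1/4.$$

These sets are disjoint for $b=1,62,62^2,\dots$, and $\Lambda(S\le1)\le em$. The intermediate value theorem therefore shows that $-a_i\le e^{Cm}$ throughout $\mathcal L$.

Now suppose that $m_n\le B$ for infinitely many $n$, and put $v=2d(1+e^{CB})$. For such $n$ and any $y\in\mathcal L$, (4.2) gives $\mathsf E_y(Y_i)_+\le1$. Hence $\mathsf E_y(-Y_i)_+\le1+e^{CB}$, and Markov's inequality yields $S(-v\mathbf 1)\ge1/2$.

By (4.2), each marginal probability of exceeding $-v$ is at most $e^v/n$. Thus $\chi(e^v/n)\ge e^{-v}/2$ for infinitely many $n$, and (a) fails. ∎

### 4.2. Growth rates for Weibull-type tails

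We now assume that, for some $\alpha\ge1$,

$$k(y):=-\lim_{t\to\infty}t^{-\alpha}\log\bar F(ty)\ \text{ exists and is finite on }\mathbb R^d,\qquad\limsup_{t\to\infty}t^{-\alpha}\log\mathsf P(|Y|>t)<0. \tag{4.3}$$

The first condition is the analogue of (1.2) in the margins of $Y$. The function $k$ is convex, non-decreasing and homogeneous of order $\alpha$. Define

$$\gamma=\frac1{(d-1)!}\int_{\mathbb R^d}e^{-k(y)}\prod_i\partial_ik(y)\,\mathrm dy.$$

With $A=\sum_i(u_i)_+$ and $B=\sum_i(-u_i)_+$, define also

$$v_d=1+\int_{\mathbb R^d}e^{A+B}\Big\{\frac{I(A>0,\,B>0)}{(e^A+e^B-1)^2}-\frac1{(e^A+e^B)^2}\Big\}\,\mathrm du.$$

Direct integration gives $v_2=1$ and $v_3=1+\pi^2/3$.

**Theorem 3.** *Let $Y$ have a log-concave density and satisfy (4.3). Then $\gamma<\infty$, and*

$$\frac{\mathsf EK_n}{(\log n)^{d-1}}\to\gamma,\qquad\frac{\sigma_n^2}{(\log n)^{d-1}}\to v_d\gamma.$$

*If $\gamma>0$, then $(K_n-\mathsf EK_n)/\{v_d\gamma(\log n)^{d-1}\}^{1/2}$ converges in distribution to $\mathcal N$.*

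*Proof.* In this proof, constants may depend on the distribution. Put

$$N=\log n,\qquad t=N^{1/\alpha},\qquad h=t/N,\qquad H_n(y)=-N^{-1}\log\bar F(ty).$$

*Local limits.* The finite convex functions $H_n$ converge pointwise to $k$. By Rockafellar [18], Theorems 10.8 and 24.5, the convergence is locally uniform. Their subgradients are locally bounded uniformly in $n$, and converge along any sequence approaching a point where $k$ is differentiable. If $y_n/t$ tends to such a point, with gradient $b$, it follows that

$$S(y_n+hu)/S(y_n)\to e^{-b\cdot u}\quad\text{locally uniformly in }u\in\mathbb R^d. \tag{4.4}$$

This is the conditional limit of [23], Section 3.2, in the margins of $Y$. That log-concavity enforces such a limit was observed, on the bivariate diagonal, by Siburg [21]. By inclusion–exclusion, $\Lambda/S(y_n)$ converges vaguely in the coordinates $u$ to $e^{-b\cdot u}\prod_ib_i\,\mathrm du$.

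*The mean.* The function $k$ vanishes on $(-\infty,0]^d$, and $k(y)\ge c(\max_iy_i)_+^\alpha$. For $\xi\in\mathbb R^{d-1}\times\{0\}$, the line $\xi+\mathbb R\mathbf 1$ therefore meets $\{k=1\}$ at a single point $y(\xi)$.

This convex surface has a unique supporting hyperplane at $y(\xi)$ for almost every $\xi$. Every subgradient there satisfies $b\cdot y(\xi)=\alpha$. Hence $k$ is differentiable at $y(\xi)$ for almost every $\xi$, with gradient $b(\xi)$, say.

We claim that, for bounded continuous $g$,

$$N^{1-d}\int g\{z/t,S(z)\}\,\mu(\mathrm dz)\to\int\int_0^\infty g\{y(\xi),s\}\,e^{-s}\,\frac{\prod_ib_i(\xi)}{\sum_ib_i(\xi)}\,\mathrm ds\,\mathrm d\xi. \tag{4.5}$$

By (4.3), $\Lambda(|z|>Rt)\to0$ for large $R$. It is therefore enough to treat $g$ with bounded support in its first argument. Write the integral on the left as $h^{-d}\int\Theta_n(y)\,\mathrm dy$, where

$$\Theta_n(y)=\int_{y+h(0,1]^d}g\{z/t,S(z)\}\,\mu(\mathrm dz).$$

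Only bounded $y/t$ contribute. For these, with $\ell=-\log S(y)$, the bound on subgradients gives

$$|\Theta_n(y)|\le Ce^{-\ell}\exp(-ce^{-\ell}).$$

In particular, the region $\ell<-N/2$ is negligible.

Elsewhere, parametrize $y\in t\xi+\mathbb R\mathbf 1$ by $(\xi,\ell)$. Then $\mathrm dy=t^{d-1}h\,\theta_n^{-1}\,\mathrm d\xi\,\mathrm d\ell$, where $\theta_n$ is the right derivative of $H_n$ at $y/t$ in the direction $\mathbf 1$. We have $H_n(y/t)\ge1/2$, whilst $H_n\le1/4$ at a bounded distance back along the line. By convexity, $\theta_n\ge c$.

For almost every fixed $(\xi,\ell)$, we have $y/t\to y(\xi)$, $\theta_n\to\sum_ib_i$ and

$$\Theta_n(y)\to\int_{(0,1]^d}g\{y(\xi),e^{-\ell-b\cdot u}\}\exp(-e^{-\ell-b\cdot u})\,e^{-\ell-b\cdot u}\prod_ib_i\,\mathrm du.$$

Since $(t/h)^{d-1}=N^{d-1}$, dominated convergence and integration over $\ell$ prove (4.5). They also show that the limit measure is finite.

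By homogeneity, the integral $\int\prod_ib_i/\sum_ib_i\,\mathrm d\xi$ is multiplied by $s^{d-1}$ when $\{k=1\}$ is replaced by $\{k=s\}$. Integrating against $e^{-s}\,\mathrm ds$ shows that it equals $\gamma$. Thus $m_n/N^{d-1}\to\gamma$, and Theorem 1 gives the same limit for $\mathsf EK_n$.

*The variance.* If $\gamma=0$, use $\sigma^2\le Cm$. Otherwise draw $y_n$ from $\mu/m$. By (3.5), $\sigma^2/m=\mathsf E\Psi_n(y_n)$, where

$$\Psi_n(y)=\mathsf E\Delta_y=1+\int e^{-S(z)}\{e^{S(y\vee z)}I(y\not\leftrightarrow z)-1\}\,\Lambda(\mathrm dz). \tag{4.6}$$

By (3.4), $\Psi_n(y_n)$ is bounded in $L^2$. It is therefore enough to find its limit in distribution.

By (4.5), $(y_n/t,S(y_n))$ converges in distribution. At the limiting point, $k$ is almost surely differentiable with $b>0$, and the limit $s$ of $S(y_n)$ is standard exponential. By (2.5), $r(y_n)$ is tight. Passing to subsequences and using Skorokhod's representation, we may assume that all three quantities converge almost surely.

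Use the coordinates $u_i=b_i(z_i-y_{n,i})/h$, and let $\mathcal B_\rho=\{|u|_\infty\le\rho\}$. Then $S\to se^{-\sum u_i}$ and $\Lambda\to se^{-\sum u_i}\,\mathrm du$. The part of (4.6) over $\mathcal B_\rho$ thus converges to the corresponding integral for this limit.

By (3.2), the rest is at most $e^{S(y_n)}$ times

$$\Lambda\{Q(y_n)\setminus\mathcal B_\rho\}+\Gamma_\rho(y_n)+\int_{Q(y_n)}\Gamma_\rho\,\mathrm d\Lambda,\qquad\Gamma_\rho(x):=\mu\{z<x:z\notin\mathcal B_\rho\}\le\Gamma(x). \tag{4.7}$$

Suppose that $x\in\mathcal B_{\rho/(2d)}$, $z<x$ and $z\notin\mathcal B_\rho$. Then one coordinate of $z$ is below $-\rho$ and the others are below $\rho/(2d)$. For large $n$, monotonicity gives $S(z)\ge se^{\rho/2}$. Hence

$$\Gamma_\rho(x)\le\exp(-se^{\rho/2}/2)\,\Gamma(x).$$

The remaining $x\in Q(y_n)$ have limiting $\Lambda$-measure at most $dse^{-\rho/(2d)}$. By (2.6) and (2.7), $\Gamma(y_n)$ and $\int_{Q(y_n)}\Gamma^2\,\mathrm d\Lambda$ stay bounded. The Cauchy–Schwarz inequality shows that (4.7) vanishes as $n\to\infty$ and then $\rho\to\infty$. Therefore

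$$\Psi_n(y_n)\to1+\int se^{B-A}\exp(-se^{B-A})\{\exp(se^{-A})I(A>0,B>0)-1\}\,\mathrm du.$$

Integration against $e^{-s}\,\mathrm ds$ gives $v_d$. The order of integration may be exchanged because the negative part of the integrand is integrable. Thus $\sigma^2/m\to v_d$, and Theorem 1 completes the proof. ∎

When $\gamma>0$, dependence affects the limiting mean and variance only through $\gamma$. Their ratio is that found for independent components in [1].

### 4.3. Angular dependence function

Define the angle of an observation by $\omega=X/\sum_iX_i$, with $X$ in exponential margins. Recall that $Y$ is *associated* if bounded non-decreasing functions of it are non-negatively correlated.

**Proposition 4.** *Under the assumptions of Theorem 3, the limit (1.2) exists on $(0,\infty)^d$. Let $\Omega$ be a compact subset of the open simplex with null boundary. The expected number of maxima of $\Xi$ with angle in $\Omega$, divided by $(\log n)^{d-1}$, converges to*

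$$\int_\Omega\frac{\prod_i\partial_i\kappa(\omega)}{\lambda(\omega)^d}\,\mathrm d\omega.$$

*Moreover $\gamma\ge\gamma(\lambda)$, with equality if $Y$ is associated.*

*Proof.* Let $y^s$ have $i$th coordinate 1 and all others $-s$. Then

$$\bar F(ty^s)\le\mathsf P(Y_i>t)\le\bar F(ty^s)+\mathsf P(|Y|\ge st).$$

For large $s$ the last term is negligible, since $k(y^s)\le k(\mathbf 1)$. Hence $-t^{-\alpha}\log\mathsf P(Y_i>t)$ tends to some $k_i\in(0,\infty)$.

The map from $Y/t$ to $X/t^\alpha$ thus converges locally uniformly to $x_i=k_i(y_i)_+^\alpha$. It follows that $\kappa(x)=k(y)$ for $y>0$.

By homogeneity, the limit in (4.5) gives a subset of $\{k=1\}$ the mass $\int e^{-k}\prod_i\partial_ik\,\mathrm dy/(d-1)!$, taken over the cone that it generates. On the positive orthant, the change of variables takes rays to rays, and takes $e^{-k}\prod_i\partial_ik\,\mathrm dy$ to $e^{-\kappa}\prod_i\partial_i\kappa\,\mathrm dx$. Radial integration gives the stated limit. It also shows that $\gamma(\lambda)$ is the contribution of the positive orthant to $\gamma$.

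Under association, $\bar F(ty_+)\ge\bar F(ty)\bar F(0)$, so $k(y)=k(y_+)$. Then $\partial_ik=0$ when $y_i<0$, and the other orthants contribute nothing. ∎

Two consequences extend the analogy with Pickands' function. First, suppose that $d=2$ and that $\lambda$ is a Pickands dependence function, with extreme value copula $C_\lambda$. Kendall's coefficient of this copula is

$$\tau=1-4\iint\partial_1C_\lambda\,\partial_2C_\lambda=1-\int e^{-\kappa}\,\partial_1\kappa\,\partial_2\kappa\,\mathrm dx.$$

Thus $\gamma(\lambda)=1-\tau$.

Second, suppose that $\kappa$ is convex. Each gradient $b$ satisfies $\kappa(x)\ge b\cdot x$, so $\prod_ib_i\le1/\int e^{-\kappa}$. Hence $\gamma(\lambda)\le1/(d-1)!$, the value under independence.

### 4.4. Examples

**Example 1 (Convex gauge functions).** Let the density be proportional to $e^{-g}$. Here $g$ is finite and convex on $\mathbb R^d$, positive away from the origin, and homogeneous of order $\alpha\ge1$. Laplace's method gives (4.3) with $k(y)=\min_{z\ge y}g(z)$.

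Consider a point where both functions are differentiable. If either gradient is strictly positive, convexity forces $k(y)=g(y)$, and the gradients then agree. Hence

$$\gamma=\frac1{(d-1)!}\int e^{-g}\prod_i(\partial_ig)_+\,\mathrm dy.$$

**Example 2 (Multivariate normal distribution).** For a non-singular covariance matrix $\Sigma$, Example 1 gives

$$\gamma=\frac{\det\Sigma}{(d-1)!}\int_{(0,\infty)^d}z_1\cdots z_d\,e^{-z^{\mathsf T}\Sigma z/2}\,\mathrm dz>0.$$

Thus $K_n$ is asymptotically normal whatever the correlations. For $d=2$ and correlation $\rho$, both $\mathsf EK_n$ and $\sigma_n^2$ are asymptotic to

$$\Big\{1-\frac{\rho\arccos\rho}{(1-\rho^2)^{1/2}}\Big\}\log n.$$

**Example 3 (Clayton dependence).** For $\theta>0$, the survivor function $(1+\sum_ie^{y_i})^{-\theta}$ has density proportional to $e^{\sum y_i}(1+\sum_ie^{y_i})^{-\theta-d}$, which is log-concave. For $d=2$ its copula is that of Example 5 of [23]. Here $\chi(u)\to d^{-\theta}$, so $\mathsf EK_n$ is bounded.

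**Example 4 (Mixed dependence classes).** Let $Y=(E_1+Z_1,E_1+Z_2,E_2+Z_3)$, with independent standard exponential $E_i$ and standard normal $Z_i$. The density is log-concave. The first two components are asymptotically dependent, but the vector has weak joint tail dependence. Theorem 2 gives a normal limit.

**Example 5 (Records).** Let $R_n$ count the first $n$ observations that are not exceeded in every component by an earlier one. It is well known that $R_n$ has the law of $K_n$ for $(Y,T)$, where $T$ is continuous and independent of $Y$; one orders the sample by decreasing $T$.

Take $T$ log-concave. Since $\chi(u)\le u$ for $(Y,T)$, the number of records is asymptotically normal for *every* log-concave density. Under (4.3), take $T$ with density proportional to $e^{-|s|^\alpha}$. Theorem 3 then gives $\mathsf ER_n/(\log n)^d\to\gamma/d$. If $\gamma>0$, the asymptotic variance is $v_{d+1}\gamma(\log n)^d/d$.

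**Example 6 (Failure without log-concavity).** Let $Y$ equal $(E,E/2)$ or $(E/2,E)$ with equal probabilities, where $E$ is standard exponential. This vector is asymptotically independent, yet $K_n\le2$. Some restriction on the distribution is therefore needed in Theorem 2.

## 5. Discussion

Within the log-concave class, joint tail dependence decides the behaviour of the top of a sample. Under strong joint tail dependence the expected number of maxima is bounded. Under weak joint tail dependence it diverges, and the count has a normal limit. For associated vectors with Weibull-type tails and $\gamma(\lambda)>0$, the angular dependence function determines the asymptotic mean and variance, together with the directions in which maxima occur. Since $K_n$ is a rank statistic, these conclusions hold for any continuous margins attached to the same copula.

The results have limitations. The scale $\sigma_n^2$ is the variance for a sample of Poisson size. It normalizes $K_n$ correctly, but we have not proved that $\operatorname{Var}K_n\sim\sigma_n^2$. When $\gamma=0$ and joint tail dependence is weak, we obtain normality without identifying the growth rate of the mean. Finally, for Weibull-type tails the number of maxima grows at most as a power of $\log n$, so the limits are approached slowly.

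It remains open to find the best exponent in (4.1), which lies between $d-1$ and $2d$.
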